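\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\xbold}{\boldsymbol{x}}
\newcommand{\ybold}{\boldsymbol{y}}
\newcommand{\zbold}{{\boldsymbol{z}}}
\newcommand{\thetabold}{{\boldsymbol{\theta}}}
\newcommand{\pe}{\pi_\varepsilon}

\title{\bf A short proof of geometric ergodicity for ABC-MCMC with Global-Local proposals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of the $V$-geometric ergodicity theorem of Cao, Wang and Zhou for the Global-Local ABC-MCMC algorithm, with the same formula for the rate and a smaller prefactor. The proof rests on two pointwise inequalities. The first bounds the importance resampling move from both sides, by multiples of the minimum and the maximum of the target and the proposal, and gives minorization and drift together. The second comes from subtracting the minorizing measure from the kernel at every state, including those where the minorization fails. It replaces the quantitative Harris theorem by an induction on two numbers. We need no coupling and no condition on the variance of the weights. Furthermore, we show by two examples that the theorem is false under its printed hypotheses alone: it can fail when the proposal does not integrate $V$, and when the weights are unbounded and no local moves are made. We prove it in all other cases.
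\end{abstract}

\section{Introduction}
\label{sec:intro}

\textit{Approximate Bayesian computation} (ABC) is used when a statistical model can be simulated but its likelihood cannot be evaluated. \cite{marjoram2003} sample the ABC posterior by Markov chain Monte Carlo (MCMC). Local proposals rarely carry such a chain from one mode to another, so it is natural to mix them with global moves. One global move is \textit{iterated sampling importance resampling} (i-SIR), which goes back to \cite{tjelmeland2004}. \cite{andrieu2018} show that i-SIR is uniformly ergodic when the importance weights are bounded, and is not geometrically ergodic when they are essentially unbounded. \cite{samsonov2022} follow each i-SIR step by a local step, and obtain $V$-geometric ergodicity for unbounded weights of finite variance. \cite{cao2024} extend this work to a random mixture of the two moves in the ABC setting. Their Theorem~1, which is our subject, bounds the $V$-distance to the posterior by an explicit geometric sequence.

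Both of these papers interpret i-SIR as a two-stage Gibbs sampler, and their bounds belong to the theory of drift and minorization \citep{rosenthal1995}. The constants of \cite{cao2024} have the form of those in the quantitative Harris theorem of \citet[Theorem~19.4.1]{douc2018}. Several short proofs of Harris' theorem are known. \cite{hairer2011} contract a weighted distance between pairs of states, treating near and far pairs separately. \cite{butkovsky2014} and \cite{qin2022} apply H\"older's inequality to a coupled chain. The simplest proof that we know is the second proof of Theorem~3.2 in \cite{canizo2023}. They derive a local coupling condition from the minorization by means of the Jordan decomposition, distinguish two cases according to the ratio of the $V$-norm to the total variation norm, and arrive at a linear recursion for the two norms. They conclude from the eigenvalues of its matrix, without deriving the constants needed here.

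In this paper, we prove the theorem of \cite{cao2024} directly from the definition of the kernel, using only the inequalities of Jensen and H\"older. There are two simplifications.

First, one elementary inequality bounds the density of the i-SIR move above and below, \textit{with the same state-dependent factor on both sides}. The lower bound is a minorization. Because a probability is at most one, it also bounds the common factor, so the upper bound is a drift condition, uniform in the batch size. No separate drift argument is needed, and the variance of the weights never appears.

Second, we subtract the minorizing measure from the kernel \textit{on the whole state space}. This does not change the action of the kernel on a difference of two probability measures. It gains a fixed amount on the small set and loses the same amount outside, where $V$ is large enough to pay for the loss. A recursion for the two norms follows at once, without the local coupling condition, the Jordan decomposition or the two cases. One instance of H\"older's inequality, used twice, then gives exactly the stated rate.

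The idea of a recursion for the two norms is due to \cite{canizo2023}. The subtraction is Doeblin's classical argument when the minorization is global, and the use of Jensen's inequality to minorize i-SIR is standard \citep{andrieu2018,samsonov2022}. We have not found in the literature the two-sided bound, or the use of the subtraction outside the small set.

The paper proceeds as follows. Section~\ref{sec:kernel} describes the algorithm. Section~\ref{sec:prop} states the results and compares them with the original theorem. Section~\ref{sec:toy} gives two examples which show that the original hypotheses must be amended, and Section~\ref{sec:conc} concludes. The whole proof of the theorem is in Appendix~\ref{app:proofs}, and Appendix~\ref{app:extra} contains a complement.

\section{The kernel with global and local moves}
\label{sec:kernel}

Let $\ybold\in\mathbb{Y}$ be the observed data, $\pi(\thetabold)$ the prior on $\Theta$, $p(\xbold\mid\thetabold)$ the density of the simulator, and $K_\varepsilon$ the ABC kernel function. The chain moves on pairs $\zbold=(\thetabold,\xbold)\in\mathbb{Z}=\Theta\times\mathbb{Y}$, and its target $\pe$ has density proportional to $\pi(\thetabold)p(\xbold\mid\thetabold)K_\varepsilon(\xbold,\ybold)$. An importance proposal $q(\thetabold)$ that covers the target defines the law $\lambda$ with density $q(\thetabold)p(\xbold\mid\thetabold)$, and the weight $w(\zbold)\propto\pi(\thetabold)K_\varepsilon(\xbold,\ybold)/q(\thetabold)$. The algorithm does not depend on the scale of $w$, so we normalize it:
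\[
\pe(d\zbold)=w(\zbold)\lambda(d\zbold),\qquad \lambda(w)=1 .
\]
Nothing else about ABC will be used, and $\mathbb{Z}$ may be any measurable space.

\subsection{The global move}

Let $N\ge1$ be the batch size, denoted $N_b$ by \cite{cao2024}. From the state $\zbold$, ABC-i-SIR draws $N$ independent candidates from $\lambda$, and selects one of the resulting $N+1$ points with probability proportional to its weight. If all the weights vanish, it stays at $\zbold$. Let $S$ be the total weight of $N-1$ independent draws from $\lambda$, so that $\operatorname{E}S=N-1$. Since the candidates are exchangeable, the kernel of this move is
\begin{equation}
\label{eq:isir}
\begin{aligned}
P_N(\zbold,\cdot)&=G_N(\zbold,\cdot)+\{1-G_N(\zbold,\mathbb{Z})\}\,\delta_\zbold,\\
G_N(\zbold,d\zbold')&=N\operatorname{E}\left[\frac{w(\zbold')}{w(\zbold')+w(\zbold)+S}\right]\lambda(d\zbold'),
\end{aligned}
\end{equation}
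with $0/0=0$. Here $G_N(\zbold,\mathbb{Z})\le1$ is the probability of selecting a new candidate.

\subsection{The mixture}

Given a local Markov kernel $Q$ and a global frequency $\gamma\in(0,1]$, the Global-Local ABC-MCMC kernel is
\[
K_N=\gamma P_N+(1-\gamma)Q .
\]

\section{Properties}
\label{sec:prop}

In this section, we state one proposition for the global move and one for a general Markov kernel, and combine them into the theorem.

\medskip
\noindent\textbf{Notations:} We fix a measurable function $V:\mathbb{Z}\to[1,\infty)$, with level sets $V_r=\{V\le r\}$. For a signed measure $\mu$, we write $\mu(f)=\int f\,d\mu$ and $\|\mu\|_V=\sup_{|f|\le V}|\mu(f)|=|\mu|(V)$, and $\|\mu\|_1$ is the same norm with $1$ in place of $V$. We put $|w|_\infty=\sup w$ and $w_{\infty,r}=\sup_{V_r}w$. The symbols $\wedge$ and $\vee$ denote minimum and maximum, and $m=\lambda(w\wedge1)\in(0,1]$ is the overlap of $\pe$ and $\lambda$.

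\begin{definition}
\label{def:adm}
Numbers $\zeta\in[0,1)$, $b<\infty$, $r\ge1$ and $e\in(0,1)$ are admissible constants for a Markov kernel $K$ if there is a nonnegative measure $\nu$ of mass $e$ such that
\[
KV\le\zeta V+b,\qquad K(\zbold,\cdot)\ge\nu\ \text{ for all }\zbold\in V_r,\qquad \bar\zeta:=\zeta+\frac{2b}{1+r}<1 .
\]
To such constants we attach $\bar b=\zeta r+b$ and the numbers $\rho$ and $c$ given by
\begin{equation}
\label{eq:const}
\log\rho=\frac{\log(1-e)\,\log\bar\zeta}{\log(1-e)+\log\bar\zeta-\log\bar b},\qquad
c=1+\frac{\bar b}{(1-e)(1-\bar\zeta)} .
\end{equation}
\end{definition}

The drift inequality gives $\inf V\le\zeta\inf V+b$, so $b\ge1-\zeta$. Hence $r>1$, $\bar\zeta>0$, $\bar b\ge1$ and $\rho\in(0,1)$.

\begin{proposition}
\label{prop:isir}
The kernel $P_N$ leaves $\pe$ invariant, and for all $\zbold\in\mathbb{Z}$ and $N\ge1$,
\begin{equation}
\label{eq:sandwich}
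\frac{N}{N+w(\zbold)}\,(w\wedge1)\lambda\ \le\ G_N(\zbold,\cdot)\ \le\ \frac{1}{m}\,(w\vee1)\lambda .
\end{equation}
\end{proposition}

\begin{proposition}
\label{prop:harris}
Let $K$ leave $\pe$ invariant, with $\pe(V)<\infty$, and let it have admissible constants such that
\begin{equation}
\label{eq:side}
e\le\frac{r-1}{r+1} .
\end{equation}
Then for all $\zbold\in\mathbb{Z}$ and $k\ge0$,
\[
\|K^k(\zbold,\cdot)-\pe\|_V\le\frac{\bar b}{1-e}\,\{\pe(V)+V(\zbold)\}\,\rho^k .
\]
\end{proposition}

We apply these results to $K_N$ under the following assumptions.

\begin{assumption}
\label{ass:local}
The kernel $Q$ leaves $\pe$ invariant, and $QV\le\zeta_QV+b_Q$ for some $\zeta_Q\in[0,1)$ and $b_Q<\infty$.
\end{assumption}

\begin{assumption}
\label{ass:weight}
The weights are bounded on every level set: $w_{\infty,r}<\infty$ for all $r$.
\end{assumption}

\begin{assumption}
\label{ass:repair}
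\begin{enumerate}[(i)]
\item $\lambda(V)<\infty$;
\item $\gamma<1$ or $|w|_\infty<\infty$.
\end{enumerate}
\end{assumption}

\begin{theorem}
\label{thm:main}
Under Assumptions \ref{ass:local}--\ref{ass:repair}, $\pe(V)$ is finite, and for each $N\ge1$ the kernel $K_N$ has admissible constants that satisfy \eqref{eq:side}. For any such constants, and all $\zbold\in\mathbb{Z}$ and $k\ge0$,
\begin{equation}
\label{eq:main}
\|K_N^k(\zbold,\cdot)-\pe\|_V\le c\,\{\pe(V)+V(\zbold)\}\,\rho^k ,
\end{equation}
where $\rho$ and $c$ are given by \eqref{eq:const}. Moreover, $c$ may be replaced by the smaller number $\bar b/(1-e)$. With $\delta=m/(1+|w|_\infty)$, read as $0$ if $w$ is unbounded, one may take
\begin{equation}
\label{eq:explicit}
\begin{aligned}
\zeta&=\gamma(1-\delta)+(1-\gamma)\zeta_Q, &\qquad b&=\gamma\,\frac{\pe(V)+\lambda(V)}{m}+(1-\gamma)b_Q,\\
r&>\frac{2b}{1-\zeta}-1, &\qquad e&=\frac{\gamma mN}{N+w_{\infty,r}}\wedge\frac{r-1}{r+1}.
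\end{aligned}
\end{equation}
\end{theorem}

Formulas \eqref{eq:const} and \eqref{eq:main} are those of \citet[Theorem~1]{cao2024}, and Assumptions \ref{ass:local} and \ref{ass:weight} follow from theirs. We do not use their requirement that $\pe$ be the only invariant law of $Q$, their variance condition, or their restriction $N\ge2$. The constants \eqref{eq:explicit} for $N=1$ remain admissible for every $N$, so the bound can be taken uniform in the batch size.

Assumption \ref{ass:repair} does not appear in the original statement. Section~\ref{sec:toy} shows that if either part is omitted, \eqref{eq:main} can fail for every $c<\infty$ and $\rho<1$. We use this assumption only to obtain a drift inequality for $K_N$, which the constants \eqref{eq:const} presuppose.

The main text of \cite{cao2024} does not give values for $\zeta$, $b$, $r$ and $e$, and we have not had access to their supplement. For this reason Theorem~\ref{thm:main} is not tied to the choice \eqref{eq:explicit}. Condition \eqref{eq:side} is automatic for constants that are assembled in the usual way from the two moves. Indeed, suppose that $\gamma<1$, that the minorization comes from the global move, so that $e\le\gamma$, and that the drift comes from a bound $P_NV\le V+b_P$ with $b_P\ge1$. Since $b_Q\ge1-\zeta_Q$,
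\[
\frac{1+r}{2}>\frac{b}{1-\zeta}=\frac{\gamma b_P+(1-\gamma)b_Q}{(1-\gamma)(1-\zeta_Q)}\ge\frac{1}{1-\gamma},
\]
which says that $\gamma<(r-1)/(r+1)$. For completeness, Appendix~\ref{app:extra} removes \eqref{eq:side} altogether by a known argument. Thus, under Assumption \ref{ass:local}, inequality \eqref{eq:main} holds whenever admissible constants exist, and for every choice of them.

\section{Toy examples}
\label{sec:toy}

In both examples, $\mathbb{Z}=\{1,2,\dots\}$, $\lambda(\{n\})=2^{-n}$, and $Q(n,\cdot)=\pe$ for all $n$. This is an ABC model in which $\mathbb{Y}$ is a single point, $q=\lambda$, and the prior is $w\lambda$. The only invariant law of $Q$ is $\pe$, and
\[
QV\le V/2+\pe(V)\,\mathbb{I}_{V_r}\qquad\text{for all } r\ge2\pe(V).
\]
In each example $\pe(V)$ and $\lambda(w^2)$ are finite, and the level sets of $V$ are finite. Hence all the hypotheses printed in \cite{cao2024} hold. The batch size $N$ is arbitrary.

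\subsection{A proposal that does not integrate $V$}

Take any $\gamma\in(0,1]$ and the bounded weight $w(n)\propto2^{-n^2}$. Let $V(n)=2^{n^2}$ for even $n$, and $V(n)=n$ for odd $n$. Then $\pe(V)<\infty=\lambda(V)$. Start from an odd $n\ge3$. With probability $2^{-N(n-1)}$ all the candidates equal $n-1$, and the global move then selects $n-1$ with probability at least $1/2$. Therefore
\[
K_NV(n)\ge\gamma\,2^{(n-1)^2-N(n-1)-1}.
\]
On the other hand, \eqref{eq:main} with $k=1$ would give $K_NV(n)\le\pe(V)+c\{\pe(V)+n\}$. This is false for large odd $n$, so Assumption \ref{ass:repair}(i) cannot be omitted.

\subsection{Unbounded weights without local moves}

This example is an instance of the negative result of \cite{andrieu2018}. Take $\gamma=1$, $w(n)=n/2$ and $V(n)=n$, so that $\lambda(V)=2$ and $\pe(V)=3$. The total weight of the candidates has mean $N$, and Jensen's inequality gives $P_N(n,\{n\})\ge w(n)/\{w(n)+N\}=(1+2N/n)^{-1}$. Hence
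\[
\|P_N^n(n,\cdot)-\pe\|_V\ge(1+2N/n)^{-n}-\pe(\{n\})\longrightarrow\exp(-2N)>0
\]
as $n\to\infty$, whereas $c\,(3+n)\rho^n\to0$. So Assumption \ref{ass:repair}(ii) cannot be omitted either.

\section{Conclusion}
\label{sec:conc}

In this article, we have reduced the geometric ergodicity of Global-Local ABC-MCMC, with its explicit rate, to two pointwise inequalities and an induction. The same argument covers the composition $P_NQ$ studied by \cite{samsonov2022} when $\lambda(V)<\infty$, because $P_NQV\le\zeta_QP_NV+b_Q$, and a minorization of $P_N$ by $\nu$ gives a minorization of $P_NQ$ by $\nu Q$. Like the original theorem, our result concerns a fixed proposal and a fixed frequency $\gamma$. The adaptive versions of the algorithm require a separate analysis.

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Proposition \ref{prop:isir}}

By \eqref{eq:isir}, the measure $\pe(d\zbold)G_N(\zbold,d\zbold')$ is symmetric in $\zbold$ and $\zbold'$. Hence $P_N$ is reversible with respect to $\pe$, and leaves it invariant.

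For $y,h\ge0$, we have
\[
\frac{y\wedge1}{1+h}\le\frac{y}{y+h}\le\frac{y\vee1}{1+h},
\]
because $(y\wedge1)(1+h)\le y+h\le(y\vee1)(1+h)$ and $(y\wedge1)(y\vee1)=y$. Taking $y=w(\zbold')$ and $h=w(\zbold)+S$ in \eqref{eq:isir} gives
\[
a\,(w\wedge1)\lambda\le G_N(\zbold,\cdot)\le a\,(w\vee1)\lambda,\qquad a=\operatorname{E}\left[\frac{N}{1+w(\zbold)+S}\right].
\]
Jensen's inequality gives $a\ge N/\{N+w(\zbold)\}$. Comparing total masses in the lower bound gives $am\le1$. \qed

\subsection{Proof of Proposition \ref{prop:harris}}
\label{app:harris}

Let $\mu_k=K^k(\zbold,\cdot)-\pe$, $u_k=\|\mu_k\|_1$ and $v_k=\|\mu_k\|_V$. Put $R=(1+r)/2$.

\medskip
\noindent\textbf{The recursion.} Let $A+Bv$ be the affine function of $v$ that equals $1-e$ at $v=1$ and $1+e$ at $v=r$. It equals $1$ at the midpoint $R$. Its slope $B$ is positive, and $A=1-e(r+1)/(r-1)\ge0$ by \eqref{eq:side}. If $|f|\le1$, then $|Kf-\nu(f)|$ is at most $1-e$ on $V_r$, and at most $1+e$ everywhere. Hence
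\[
|Kf-\nu(f)|\le A+BV\quad\text{if }|f|\le1,\qquad\quad |Kf|\le b+\zeta V\quad\text{if }|f|\le V .
\]
Since $\pe$ is invariant and $\mu_k$ has mass zero, $\mu_{k+1}(f)=\mu_k(Kf)=\mu_k(Kf-\nu(f))$ for bounded $f$, and the first equality also holds for $|f|\le V$. Integrating the two bounds against $|\mu_k|$, we obtain
\begin{equation}
\label{eq:rec}
u_{k+1}\le Au_k+Bv_k,\qquad v_{k+1}\le bu_k+\zeta v_k .
\end{equation}

\noindent\textbf{The rate.} Put $\beta=\log\bar\zeta/\{\log(1-e)+\log\bar\zeta-\log\bar b\}\in(0,1)$ and $t=R^{1-\beta}\ge1$. The definition \eqref{eq:const} of $\rho$ reads
\[
\rho=(1-e)^\beta=\bar b^{\,\beta}\,\bar\zeta^{\,1-\beta}.
\]
By H\"older's inequality, $x+yt\le(x+y)^\beta(x+yR)^{1-\beta}$ for $x,y\ge0$. We apply this to $(A,B)$ and to $(b,\zeta)$. Since $b+\zeta\le\bar b$ and $b+\zeta R=\bar\zeta R$, we get
\begin{equation}
\label{eq:holder}
A+Bt\le(1-e)^\beta=\rho,\qquad b+\zeta t\le\bar b^{\,\beta}(\bar\zeta R)^{1-\beta}=\rho t .
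\end{equation}
Let $M=\pe(V)+V(\zbold)$, so that $u_0\le v_0\le M$. By \eqref{eq:rec}, \eqref{eq:holder} and induction,
\[
u_k\le M\rho^k,\qquad v_k\le tM\rho^k\qquad\text{for all }k\ge0 .
\]
Finally, $\bar\zeta R\le\bar b$, so $t\le(\bar b/\bar\zeta)^{1-\beta}=\bar b/\rho\le\bar b/(1-e)$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Assumption \ref{ass:local} gives $Q^nV\le\zeta_Q^nV+b_Q/(1-\zeta_Q)$ and $\pe(V\wedge L)\le\pe\{(Q^nV)\wedge L\}$ for every $L>0$. Letting $n\to\infty$ and then $L\to\infty$ shows that $\pe(V)\le b_Q/(1-\zeta_Q)$.

By Proposition \ref{prop:isir}, $K_N$ leaves $\pe$ invariant. Take the constants \eqref{eq:explicit}; by Assumption \ref{ass:repair}, $\zeta<1$ and $b<\infty$. The lower bound in \eqref{eq:sandwich} gives $G_N(\zbold,\mathbb{Z})\ge\delta$, and the upper bound gives $G_NV\le\{\pe(V)+\lambda(V)\}/m$. Hence
\[
P_NV\le(1-\delta)V+\frac{\pe(V)+\lambda(V)}{m},\qquad\text{and so}\qquad K_NV\le\zeta V+b .
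\]
The choice of $r$ ensures $\bar\zeta<1$ and $r>1$, and $e\in(0,1)$ by Assumption \ref{ass:weight}. For $\zbold\in V_r$, the lower bound in \eqref{eq:sandwich} gives $K_N(\zbold,\cdot)\ge(e/m)(w\wedge1)\lambda$, a measure of mass $e$. Thus these constants are admissible and satisfy \eqref{eq:side}. Proposition \ref{prop:harris} now gives \eqref{eq:main}, for these or any other such constants, because $\bar b/(1-e)<c$. \qed

\section{Other choices of the constants}
\label{app:extra}

This appendix is not used in the proof of Theorem~\ref{thm:main}. It shows that Proposition \ref{prop:harris} remains true without \eqref{eq:side}. In Appendix \ref{app:harris}, that condition served only to prove $u_k\le M\rho^k$. The bound on $v_k$ follows from this and from the second inequalities of \eqref{eq:rec} and \eqref{eq:holder}, which do not involve $A$. We obtain the bound on $u_k$ by the interpolation argument of \cite{butkovsky2014} and \cite{qin2022}.

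Put $\alpha=\log(1-e)/\{\log(1-e)+\log\bar\zeta-\log\bar b\}\in(0,1)$, so that $\rho=\bar\zeta^{\,\alpha}=(1-e)^{1-\alpha}\,\bar b^{\,\alpha}$. Let $W(\zbold,\zbold')=\{V(\zbold)+V(\zbold')\}/2$. Suppose that $f$ is bounded and that $|f(\zbold)-f(\zbold')|\le CW(\zbold,\zbold')^\alpha$ for all $\zbold,\zbold'$. For nonnegative measures $\xi$ and $\xi'$ of equal mass $\sigma>0$, Jensen's inequality under $\xi\otimes\xi'/\sigma^2$ gives
\[
|\xi(f)-\xi'(f)|\le C\sigma^{1-\alpha}\left\{\frac{\xi(V)+\xi'(V)}{2}\right\}^{\alpha}.
\]
If $\zbold,\zbold'\in V_r$, take $\xi=K(\zbold,\cdot)-\nu$ and $\xi'=K(\zbold',\cdot)-\nu$; the right side is at most $C(1-e)^{1-\alpha}\bar b^{\,\alpha}=C\rho$. Otherwise $W\ge R$, and we take $\xi=K(\zbold,\cdot)$ and $\xi'=K(\zbold',\cdot)$; the right side is at most $C(\zeta W+b)^\alpha\le C\rho W^\alpha$. So $Kf$ has the same property as $f$, with $C\rho$ in place of $C$. Starting from $|f|\le1$ and $C=2$, we find
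\[
|K^kf(\zbold)-K^kf(\zbold')|\le\rho^k\{V(\zbold)+V(\zbold')\}.
\]
Integrating over $\zbold'$ against $\pe$ gives $u_k\le M\rho^k$. \qed

\end{document}
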